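# Minimax and Negative Regret for Label-Efficient Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor becomes more efficient as its calibration set grows, but every calibration label has a price. Ilyas et al. (2026) balance the two on a pool of $n$ examples. Under a monotone density ratio assumption, their stopping rule has regret $\tilde O(n^{2/3})$ against the best fixed calibration size. We improve this theorem while keeping its predictor, coverage guarantee and assumption. For every distribution satisfying the assumption and almost every miscoverage level, a two-stage rule has regret $\tilde O(n^{2/9})$. With one more look at the data, the expected cost actually paid falls *below that of every fixed calibration size*, by at least $n^{10/21}/\log n$. Matching lower bounds show that $2/9$ is the minimax exponent over all rules, and that $10/21$ is the optimal exponent of the saving over online rules with a burn-in.

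## 1. Introduction

Conformal prediction uses labeled calibration examples to turn the scores of a black-box model into sets $T(x)$ that miss the true label with probability at most $\alpha$. To certify this with high confidence, the threshold must include a safety margin. More labels allow a thinner margin and hence smaller sets.

When labels are expensive, the calibration size is itself a decision. Ilyas et al. (2026) charge one unit per label and the normalized set size for every remaining example. Their main theorem gives a stopping rule with regret $\tilde O(n^{2/3})$. The best fixed calibration size, however, is of order
$$N:=n^{2/3}(\log\log n)^{1/3},$$
and always buying $\lceil N\rceil$ labels already has regret $O(N)$ (Lemma 5.1). Their bound therefore leaves open how much can be gained by adapting to the data.

In this work, we determine that gain up to logarithmic factors. It has two sources. The best calibration size depends on the slope of the size–miscoverage curve, which a pilot sample can estimate. In addition, the order statistics next to the current threshold reveal whether that threshold happens to be too conservative, so a rule can postpone stopping when it is.

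**Contributions and roadmap.**

1. In Section 3, we recall the problem and separate two notions of regret. One scores the chosen calibration size, and the other scores the cost actually paid.
2. In Section 4, we give a rule with regret $\tilde O(n^{2/9})$ in the first sense and a rule with regret at most $-n^{10/21}/\log n$ in the second. We also show that the earlier rule has regret $\Omega(N)$ in the first sense.
3. In Section 5, we analyze the two rules.
4. In Section 6, we show that both exponents are sharp.

## 2. Related Work

**Label costs in conformal prediction.** The closest work is Ilyas et al. (2026), from which we take the problem, the predictor, the assumption and the size–miscoverage curve. We know of no earlier improvement of their bound and no earlier lower bound for their problem. Xu et al. (2024) and Hultberg et al. (2026) study anytime-valid risk control. Das et al. (2026) optimize the split between training and calibration data. Yu et al. (2026) reduce the cost of verifying a calibration sample of a given size.

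**Sequential estimation with sampling costs.** Comparing a stopping rule with the best fixed sample size goes back to Robbins (1959), and choosing a sample size from a pilot goes back to Stein (1945). For estimating a mean, bounded regret is attainable (Chow & Martinsek, 1982), and the regret can be negative (Martinsek, 1988). Navarro (1990) studies sequential quantile estimation, and Shin et al. (2019) study the bias caused by optimistic stopping. In our problem the negative regret grows polynomially and holds uniformly over a nonparametric class.

**Techniques.** Our slope estimate adapts the difference quotient of order statistics studied by Bloch & Gastwirth (1968). Lemma 5.4 rests on a local form of the quantile representation of Bahadur (1966) and Kiefer (1967). The lower bounds use the two-point method (Tsybakov, 2009) and the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

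## 3. Problem Formulation

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. from a distribution $\mathcal D$ with $K$ labels. Fix a score $s(x,y)$ and $\alpha,\delta\in(0,1)$. Covariates are free, and labels are bought in order.

### 3.1. Anytime-Valid Split Conformal Prediction

We use Algorithm 2 of Ilyas et al. (2026) unchanged. Put
$$r(x):=0.85\sqrt{\frac{\log\log(2x)+0.72\log(10.4/\delta)}{x}},\quad r_m:=r(m),\quad t_m:=\alpha-r_m,\quad k_m:=\lfloor mt_m\rfloor+1 .$$
After $m$ labels, the predictor is $T_m(x)=\{y:s(x,y)\le\hat q_m\}$. Here $\hat q_m$ is the $k_m$-th largest of the scores $s(X_i,Y_i)$, $i\le m$, and $\hat q_m=\infty$ if $t_m\le0$.

Their Theorem 4.1 states that, with probability at least $1-\delta$, all the $T_m$ simultaneously have miscoverage at most $\alpha$. Every stopping rule below inherits this guarantee.

### 3.2. Cost and Regret

The realized and expected costs of buying $m$ labels are
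$$\widehat C(m):=m+(n-m)\,\mathbb E_X|T_m(X)|/K,\qquad C(m):=\mathbb E\,\widehat C(m),$$
where $X$ is a fresh covariate. Let $m^\star$ minimize $C$. A stopping rule decides whether to stop at $m$ from the covariates and $Y_1,\dots,Y_m$.

**Definition 3.1** (Regret). The *regret* and *realized regret* of a rule $\phi$ with stopping time $\hat m$ are
$$R(\phi):=\mathbb E\,C(\hat m)-C(m^\star),\qquad \widehat R(\phi):=\mathbb E\,\widehat C(\hat m)-C(m^\star).$$

The first is Definition 3.3 of Ilyas et al. and is never negative. The second accounts for the dependence between $\hat m$ and the threshold. It is essentially the quantity that their proof bounds (see Remark A.1).

Let $S^\star=s(X,Y)$ and $S=s(X,\tilde Y)$, where $\tilde Y$ is an independent uniform label.

**Assumption 3.2** (Ilyas et al., Assumption 4.4). The scores $S^\star$ and $S$ have continuous densities on an open interval carrying $S$. On this interval $f_S>0$ and $f_{S^\star}/f_S$ is nonincreasing.

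Under this assumption, their Theorem 4.5 gives a rule with $R=\tilde O(n^{2/3})$.

### 3.3. The Size–Miscoverage Curve

Let $H(q)=\Pr(S>q)$ and $L(b)=\Pr(S^\star>H^{-1}(b))$. Then $L(0)=0$, $L(1)=1$, and $L'=(f_{S^\star}/f_S)\circ H^{-1}$ is continuous and nondecreasing. Hence $G(v):=\sup\{b:L(b)\le v\}$ is concave and has a continuous positive derivative on $(0,1)$.

Each $v\in(0,1)$ is the miscoverage of a unique threshold $q(v)$, whose normalized set size is $1-G(v)$. Write
$$\beta:=G(\alpha),\qquad\gamma:=G'(\alpha),\qquad\lambda:=\gamma/\beta .$$
Concavity and strict monotonicity give $\alpha\le\beta<1$ and $0<\lambda\le1/\alpha$.

**Definition 3.3** (Regular and Diophantine levels). The class $\mathcal P_\Lambda$ consists of the distributions that satisfy Assumption 3.2, have $\gamma\ge1/\Lambda$, and obey
$$|G'(v)-\gamma|\le\Lambda|v-\alpha|\quad\text{for all }v\in(0,1)\text{ with }|v-\alpha|\le1/\Lambda .$$
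The level $\alpha$ is *Diophantine* if $\inf\{j^{5/4}\|j\alpha\|:j\in\mathbb N,\ j\alpha\notin\mathbb Z\}>0$, where $\|\cdot\|$ is the distance to $\mathbb Z$.

Both conditions are automatic at almost every level. The monotone function $G'$ is differentiable almost everywhere by Lebesgue's theorem, and at any such $\alpha$ we have $\mathcal D\in\mathcal P_\Lambda$ for some $\Lambda$. Every rational $\alpha$ is Diophantine in this sense, and so is almost every $\alpha$ by the Borel–Cantelli lemma.

Throughout, $n$ is large, $\{x\}$ is the fractional part of $x$, and $\tilde O$ hides powers of $\log n$. The letter $c$ denotes positive constants that may change from line to line. In statements about $\mathcal P_\Lambda$, all constants depend only on $(\alpha,\delta,\Lambda)$.

## 4. Minimax and Negative-Regret Stopping Rules

### 4.1. Design of the Stopping Rules

To first order, $C(m)$ equals $n(1-\beta)+\beta\Phi_\lambda(m)$, where
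$$\Phi_\lambda(x):=x+\lambda n\,r(x).$$
Our first rule estimates $\lambda$ and minimizes this function. Set
$$m_0=\lceil N/\log n\rceil,\quad w=\lceil m_0^{2/3}\rceil,\quad j_0=\lfloor\alpha m_0\rfloor-w,\quad a=\lceil n^{2/7}/\log n\rceil,\quad\Delta=\lceil a^2\log n\rceil,$$
and let $x_\lambda$ minimize $\Phi_\lambda$ over $[m_0,n/4]$.

Call the covariates $X_i$ with $i>n/2$ the *reserve*. Let $\widehat H(q)$ be the average over the reserve of $|\{y:s(X_i,y)>q\}|/K$. Let $b_{j,m}$ be the value of $\widehat H$ at the $j$-th largest of the first $m$ calibration scores.

**Definition 4.1** (Two-stage rule $\phi_1$). Buy $m_0$ labels and compute
$$\hat\lambda:=\frac{m_0\,(b_{j_0,m_0}-b_{j_0-w,m_0})}{w\,b_{j_0,m_0}},\qquad\text{with }0/0:=0.$$
Let $M$ be the first integer $m\in[x_{\hat\lambda},x_{\hat\lambda}+\sqrt N]$ that minimizes $\{mt_m\}$. Stop at $M$.

The last step is needed because rounding in the rank $k_m$ can cost order $n/N$, which is roughly $n^{1/3}$.

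**Definition 4.2** (Second-look rule $\phi_2$). Buy $M$ labels as above. Stop if
$$2b_{k_M,M}\ \ge\ b_{k_M-a,M}+b_{k_M+a,M}.$$
Otherwise stop at $M+\Delta$.

Thus $\phi_2$ keeps the current threshold if its sets are no larger than the average for the two thresholds $a$ ranks away. Otherwise it buys enough labels that the threshold is likely to leave this window.

### 4.2. Regret Guarantees

**Theorem 4.3** (Main Theorem). *Let Assumption 3.2 hold.*

*(a) For every $\alpha$, $R(\phi_1)=o(N)$.*

*(b) If $\mathcal D\in\mathcal P_\Lambda$, then $R(\phi_1)=\tilde O(n^{1/3})$. If $\alpha$ is also Diophantine, then*
$$R(\phi_1)=\tilde O(n^{2/9}).$$

*(c) If $\mathcal D\in\mathcal P_\Lambda$, then for all large $n$,*
$$\widehat R(\phi_2)\le-\,n^{10/21}/\log n .$$

*In particular, Assumption 3.2 alone implies both displayed bounds for almost every $\alpha$.*

On $\mathcal P_\Lambda$, each rule also improves on $n^{2/3}$ in the other notion of regret: the proof gives $\widehat R(\phi_1)\le\tilde O(n^{4/9})$ and $R(\phi_2)=O(n^{10/21})$. The next result shows that part (a) is a strict improvement at every level.

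**Proposition 4.4.** *For every $\alpha$ and every distribution satisfying Assumption 3.2, the rule in Definition 4.3 of Ilyas et al. (2026) has $R=\Omega(N)$.*

## 5. Analysis of the Stopping Rules

We first describe the expected cost near its minimum, then study the realized cost, and finally combine the estimates. The lemmas and Proposition 4.4 are proved in Appendix A.

### 5.1. Shape of the Expected Cost Function

Direct calculation shows that $r_m$ is strictly decreasing, and that $r'(x)\sim-r(x)/(2x)$ and $r''(x)\sim3r(x)/(4x^2)$ as $x\to\infty$. Also $nr(N)\asymp N$. Consequently, uniformly for $\lambda$ in compact subsets of $(0,\infty)$, the point $x_\lambda$ solves $-\lambda nr'(x)=1$ and satisfies
$$x_\lambda\sim(0.425\lambda)^{2/3}N,\qquad dx_\lambda/d\lambda\asymp N. \tag{1}$$

Fix a large constant $A$, depending only on $\alpha$, $\delta$ and a lower bound for $\gamma$, with $x_\lambda\in[2N/A,AN/2]$. Put $\mathcal I=[N/A,AN]$ and $\Psi(m)=\Phi_\lambda(m)-\Phi_\lambda(x_\lambda)$. Since $\Phi_\lambda''\asymp1/N$ on $\mathcal I$ and $\Phi_\lambda(x_\lambda)=O(N)$, for large $A$ we have
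$$\Psi(m)\asymp(m-x_\lambda)^2/N\ \text{ on }\mathcal I,\qquad\Psi(m)\asymp m+nr_m\ge cN\ \text{ off }\mathcal I. \tag{2}$$

**Lemma 5.1** (Expected cost). *Under Assumption 3.2, if $A$ is large enough, the following hold.*

*(i) $C(m)\ge C(m^\star)+N$ for $m\notin\mathcal I$.*

*(ii) $C(m)-C(m^\star)=\beta\Psi(m)+o(N)$ uniformly on $\mathcal I$.*

*(iii) Let $Q(m)=(m-x_\lambda)^2/N+(n/N)\{mt_m\}$. If $\mathcal D\in\mathcal P_\Lambda$, there is a number $C_\circ$ not depending on $m$ such that, on $\mathcal I$,*
$$cQ(m)-\tilde O(1)\le C(m)-C_\circ\le O(Q(m))+\tilde O(1).$$

**Lemma 5.2** (Rounding). *If $\alpha$ is Diophantine and $x\in\mathcal I$, some integer $m\in[x,x+\sqrt N]$ has $\{mt_m\}\le3N^{-1/5}$. For this $m$, $(n/N)\{mt_m\}=O(n^{1/5})$.*

### 5.2. Fluctuations of the Realized Cost

Let $U_i$ be the miscoverage of the threshold $s(X_i,Y_i)$. The $U_i$ are i.i.d. uniform on $(0,1)$. Write $U_{j:m}$ for the $j$-th smallest of $U_1,\dots,U_m$. For $t_m>0$, the predictor $T_m$ has miscoverage $V_m:=U_{k_m:m}$, so
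$$\widehat C(m)=n-(n-m)G(V_m).$$
Let $W_m=\sum_{i\le m}(\mathbf 1[U_i\le\alpha]-\alpha)$. Appendix A defines a concentration event $E_n$ with $\Pr(E_n)\ge1-n^{-4}$.

**Lemma 5.3** (Accuracy of the pilot). *On $E_n$, $M=x_\lambda+o(N)$. If $\mathcal D\in\mathcal P_\Lambda$, then $|M-x_\lambda|=\tilde O(n^{4/9})$ on $E_n$.*

The next three lemmas assume $\mathcal D\in\mathcal P_\Lambda$.

**Lemma 5.4** (Expansion of the realized cost). *On $E_n$, for all $\sqrt n\le m\le n$,*
$$\widehat C(m)=n(1-\beta)+\beta\Phi_\lambda(m)+\gamma n\frac{W_m}m+\tilde O(nm^{-3/4}+m^{1/2}), \tag{3}$$
*and for all $m,m'\in\mathcal I$,*
$$\widehat C(m)-\widehat C(m')=\beta\big(\Psi(m)-\Psi(m')\big)+\gamma n\Big(\frac{W_m}m-\frac{W_{m'}}{m'}\Big)+\tilde O\big(n^{1/3}|m-m'|^{1/4}\big). \tag{4}$$

**Lemma 5.5** (Reuse of the pilot). *For $D\in\{0,\Delta\}$,*
$$\mathbb E\,\widehat C(M+D)\le C(m^\star)+O(D^2/N)+\tilde O(n^{4/9}).$$

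**Lemma 5.6** (Value of a second look). *The stopping time $\hat m_2$ of $\phi_2$ satisfies*
$$\mathbb E\,\widehat C(\hat m_2)\le\tfrac12\mathbb E\,\widehat C(M)+\tfrac12\mathbb E\,\widehat C(M+\Delta)-c\,n\sqrt a/N .$$

These two bounds explain the exponent $10/21$. A window of $a$ ranks gains $n\sqrt a/N$. Leaving it takes about $a^2$ labels, at a net cost of about $a^4/N$. The two balance at $a\approx n^{2/7}$.

### 5.3. Cost Comparison

*Proof of Theorem 4.3.* Costs lie in $[0,n]$, so the complement of $E_n$ contributes $o(1)$.

(a) On $E_n$, Lemma 5.3 and (2) give $M\in\mathcal I$ and $\Psi(M)=o(N)$. Apply Lemma 5.1(ii).

(b) Lemma 5.1(i) and (iii) give $C(m^\star)\ge C_\circ-\tilde O(1)$, and hence
$$C(m)-C(m^\star)\le O(Q(m))+\tilde O(1)\qquad\text{for }m\in\mathcal I. \tag{5}$$
On $E_n$, Lemma 5.3 gives $(M-x_\lambda)^2/N=\tilde O(n^{2/9})$. The other term of $Q(M)$ is always at most $n^{1/3}$. By Lemma 5.2, it is $O(n^{1/5})$ when $\alpha$ is Diophantine.

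(c) Lemmas 5.5 and 5.6 give
$$\widehat R(\phi_2)\le O(\Delta^2/N)+\tilde O(n^{4/9})-c\,n\sqrt a/N .$$
Here $\Delta^2/N=O(n^{10/21}/\log^2n)$ and $4/9<10/21$, while
$$n\sqrt a/N\ge n^{10/21}(\log n)^{-1/2}(\log\log n)^{-1/3}.$$
This proves (c). The bound on $\widehat R(\phi_1)$ is Lemma 5.5 with $D=0$, and the bound on $R(\phi_2)$ follows from (5). $\square$

## 6. Lower Bounds

Call a rule *online with burn-in* if $\sqrt n\le\hat m\le n/2$ and its decision at time $m$ uses only the first $m$ labeled examples, the reserve and independent randomness. Both $\phi_1$ and $\phi_2$ are of this type. The burn-in excludes rules that collect small sets by stopping on a rare, very short calibration sample that undercovers.

**Theorem 6.1.** *Let $\alpha<1/2$ and $K=4$, and let $\Lambda$ be a sufficiently large constant.*

*(a) If $\alpha$ is Diophantine, every stopping rule has $\sup_{\mathcal D\in\mathcal P_\Lambda}R\ge c\,n^{2/9}$.*

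*(b) Every stopping rule has $R\ge n^{2/3}(\log n)^{-O(1)}$ on some distribution, depending on $n$, that satisfies Assumption 3.2 and has $\gamma\ge1/2$.*

*(c) Every online rule with burn-in has $\sup_{\mathcal D\in\mathcal P_\Lambda}\widehat R\ge-\tilde O(n^{10/21})$.*

In these settings, the minimax regret over $\mathcal P_\Lambda$ is therefore $\tilde\Theta(n^{2/9})$, and the minimax realized regret is $-\tilde\Theta(n^{10/21})$. By part (b), a uniform polynomial improvement at a prescribed level requires some local regularity. The proof is in Appendix B.

## A. Proofs for Sections 4 and 5

**Proof of Lemma 5.1.** Let $e(v)=\beta+\gamma(v-\alpha)-G(v)$. Concavity gives $e\ge0$. We also have $e(v)\le|v-\alpha|/\alpha$, because $G(v)\ge\beta\min\{1,v/\alpha\}$ and $\gamma\le1/\alpha$.

If $t_m\le0$, then $C(m)=n$. Otherwise $V_m$ is a Beta variable with mean $\mu_m=k_m/(m+1)$ and variance at most $1/m$, and
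$$C(m)=n(1-\beta)+\beta m+(n-m)\big[\gamma(\alpha-\mu_m)+\mathbb Ee(V_m)\big],\qquad\alpha-\mu_m=r_m+\frac{\{mt_m\}-(1-t_m)}{m+1}. \tag{6}$$

*(i)* Whenever $t_m>0$,
$$\alpha-\mu_m\ge\frac{mr_m-1+\alpha}{m+1}\ge\frac{r_m}4 .$$
For $m\ge2$ this follows from $mr_m>1.7$, and for $m=1$ from $\alpha>r_1>0.97$. Thus $C(m)-n(1-\beta)$ is at least $\alpha AN$ for $m>AN$, and at least $\gamma nr(N/A)/8\asymp\gamma\sqrt A\,N$ for $m<N/A$. At $m=\lceil N\rceil$ it is $O(N)$, uniformly over distributions. Taking $A$ large proves (i).

*(ii)* On $\mathcal I$, (6) gives
$$C(m)=n(1-\beta)+\beta\Phi_\lambda(m)+O\big(n\,\mathbb Ee(V_m)\big)+\tilde O(n^{1/3}). \tag{7}$$
Since $e(\alpha)=e'(\alpha)=0$, for every $\varepsilon>0$ there is $c_\varepsilon$ with $e(v)\le\varepsilon|v-\alpha|+c_\varepsilon(v-\alpha)^2$. Moreover $\mathbb E(V_m-\alpha)^2=O(r_m^2)$ and $nr_m=O(N)$. Hence $n\,\mathbb Ee(V_m)=o(N)$. As $m^\star\in\mathcal I$, (ii) follows.

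*(iii)* Rewrite (6) as
$$C(m)=n(1-\beta)+\beta\Phi_\lambda(m)+\gamma\frac{n-m}{m+1}\{mt_m\}+\Gamma(m),$$
$$\Gamma(m):=-\gamma mr_m-\gamma\frac{(n-m)(1-t_m)}{m+1}+(n-m)\mathbb Ee(V_m).$$
We claim that, for $m,m'\in\mathcal I$,
$$|\Gamma(m)-\Gamma(m')|=\tilde O(1+|m-m'|N^{-1/2}). \tag{8}$$
The first two terms of $\Gamma$ are smooth in $m$, with derivative $\tilde O(N^{-1/2})$. For the third, we have $\mathbb Ee(V_m)=\tilde O(N^{-1/2})$, so it suffices to bound $n$ times
$$\mathbb Ee(V_m)-\mathbb Ee(V_{m'})=-\int_0^1e'(v)\big[\Pr(V_m\le v)-\Pr(V_{m'}\le v)\big]dv .$$

Note that $\Pr(V_m\le v)=\Pr(\mathrm{Bin}(m,v)>mt_m)$. The region $|v-\alpha|>N^{-1/2}\log n$ contributes $O(n^{-2})$, by Hoeffding's inequality and $\int|e'|\le1+\gamma$.

In the remaining region, $|e'(v)|=\tilde O(N^{-1/2})$. By the Berry–Esseen theorem, $\Pr(V_m\le v)$ is within $O(N^{-1/2})$ of the standard normal distribution function at
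$$\sqrt m\,(v-\alpha+r_m)/\sqrt{v(1-v)}.$$
This argument has derivative $\tilde O(1/N)$ in $m$. The integral is therefore $\tilde O\big(N^{-1}(N^{-1/2}+|m-m'|/N)\big)$. Since $n\le N^{3/2}$, this proves (8).

Now take $m'=\lceil x_\lambda\rceil$ and $C_\circ=n(1-\beta)+\beta\Phi_\lambda(x_\lambda)+\Gamma(m')$. By (2) and the AM–GM inequality, the right side of (8) is at most $\beta\Psi(m)/2+\tilde O(1)$. This gives (iii). $\square$

**Proof of Lemma 5.2.** Let $f(y)=y(\alpha-r(y))$ and $m_1=\lceil x\rceil$. Then $f'(m_1)=\alpha-\varepsilon$ with $0<\varepsilon\asymp r(N)$, and $f''=O(r(N)/N)$ on $[x,x+\sqrt N]$.

Dirichlet's approximation theorem gives an integer $1\le j\le N^{1/5}$ with $\eta:=\|j(\alpha-\varepsilon)\|\le N^{-1/5}$. If $j\alpha\in\mathbb Z$, then $\eta=j\varepsilon$. Otherwise $\eta\ge cj^{-5/4}-j\varepsilon\ge j\varepsilon$, because $j^{9/4}\varepsilon\to0$.

The points $f(m_1)+ij(\alpha-\varepsilon)$, for $0\le i\le\lceil1/\eta\rceil$, travel around $\mathbb R/\mathbb Z$ in steps of length $\eta$. One of them has fractional part in $[N^{-1/5},2N^{-1/5}]$. For this $i$ we have $ij\le1/\varepsilon+j=o(\sqrt N)$. By Taylor's theorem, $f(m_1+ij)$ differs from that point by $O(r(N))=o(N^{-1/5})$. Take $m=m_1+ij$. $\square$

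**The concentration event.** For an interval $J\subset[0,1]$, put
$$Z_{m,m'}(J)=\sum_{m<i\le m'}\big(\mathbf 1[U_i\in J]-|J|\big).$$
Let $\widehat G(v)=\widehat H(q(v))$, so that $b_{j,m}=\widehat G(U_{j:m})$. Let $E_n$ be the event that, for all $0\le m<m'\le n$, all intervals $J$ and all $0<u<v<1$,
$$|Z_{m,m'}(J)|\le c_0\Big(\sqrt{(m'-m)|J|\log n}+\log n\Big), \tag{9}$$
$$|(\widehat G-G)(v)|\le c_0\sqrt{\tfrac{\log n}n},\qquad|(\widehat G-G)(v)-(\widehat G-G)(u)|\le c_0\Big(\sqrt{\tfrac{(G(v)-G(u))\log n}n}+\tfrac{\log n}n\Big). \tag{10}$$

Each bound concerns i.i.d. variables in $[0,1]$, whose variance is at most their mean. Apply Bernstein's inequality and a union bound over a grid of mesh $1/n$, using the scale of $U$ for (9) and the scale of $H$ for (10). Monotonicity extends the bounds off the grid. This gives $\Pr(E_n)\ge1-n^{-4}$ for an absolute constant $c_0$. The variables whose expectations we take below are all $O(n^2)$, so $E_n^c$ always contributes $o(1)$.

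Solving (9) for $|J|$ shows that, on $E_n$, an interval $J$ containing exactly $j$ of $U_1,\dots,U_m$ satisfies
$$m|J|=j+O\big(\sqrt{j\log n}+\log n\big). \tag{11}$$

**Proof of Lemma 5.3.** Let $u=U_{j_0-w:m_0}$ and $v=U_{j_0:m_0}$. By (11),
$$v-u=\frac w{m_0}\big(1+\tilde O(N^{-1/3})\big),\qquad\alpha-v=(1+o(1))\,m_0^{-1/3}. \tag{12}$$
By (10) and the mean value theorem, there is $\bar v\in[u,v]$ with
$$\hat\lambda=\frac{G'(\bar v)}\beta\big(1+\tilde O(N^{-1/3})\big).$$
Since $|\bar v-\alpha|=\tilde O(N^{-1/3})$, continuity of $G'$ gives $\hat\lambda=\lambda+o(1)$. On $\mathcal P_\Lambda$ we get $\hat\lambda=\lambda+\tilde O(N^{-1/3})$. The claims follow from (1) and $|M-x_{\hat\lambda}|\le\sqrt N$. $\square$

**Proof of Lemma 5.4.** By (11), $|V_m-\alpha|=\tilde O(m^{-1/2})$. Hence $e(V_m)=\tilde O(1/m)$ and
$$\widehat C(m)=n(1-\beta)+\beta m+\gamma n(\alpha-V_m)+\tilde O(n/m+m^{1/2}). \tag{13}$$
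Let $\rho_m=Z_{0,m}([0,V_m])-W_m$. By (9), $|\rho_m|=\tilde O(m^{1/4})$. The identity $k_m=mV_m+W_m+\rho_m$ gives
$$\alpha-V_m=r_m+\frac{W_m+\rho_m+O(1)}m. \tag{14}$$
Substituting (14) into (13) proves (3).

Now let $m<m'$ lie in $\mathcal I$, and put $d=m'-m=O(N)$. The number of $i\le m$ with $U_i\le V_{m'}$ is
$$k_{m'}-dV_{m'}-Z_{m,m'}([0,V_{m'}])=k_m+\tilde O(\sqrt d).$$
Here we used (9), $k_{m'}-k_m=\alpha d+O(1+d\,r(N))$ and $V_{m'}=\alpha+\tilde O(N^{-1/2})$. So the half-open interval $J$ between $V_m$ and $V_{m'}$ contains $\tilde O(\sqrt d)$ of the first $m$ points. By (11),
$$|V_m-V_{m'}|=\tilde O(\sqrt d/N). \tag{15}$$

Let $J'$ be the half-open interval between $\alpha$ and $V_{m'}$. Then
$$|\rho_{m'}-\rho_m|\le|Z_{0,m}(J)|+|Z_{m,m'}(J')|=\tilde O\big(d^{1/4}+d^{1/2}N^{-1/4}\big)=\tilde O(d^{1/4}).$$
Therefore
$$n\Big|\frac{\rho_m}m-\frac{\rho_{m'}}{m'}\Big|=\tilde O\big(n^{1/3}(d^{1/4}+dN^{-3/4})\big)=\tilde O(n^{1/3}d^{1/4}).$$
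The other errors in (13) and (14) contribute $\tilde O(n^{1/3})$ on $\mathcal I$. This proves (4). $\square$

**Proof of Lemma 5.5.** By Lemma 5.3, there are deterministic integers $m_-\le m_+$, both within $\tilde O(n^{4/9})$ of $x_\lambda$, such that $m_-\le M\le m_+$ on $E_n$. Let $\bar M$ be $M$ clipped to this range. Apply (4) with $m=\bar M+D$ and $m'=m_-+D$.

The $\Psi$ term is $\tilde O(n^{4/9})$, because $|\Psi'|=O(1)$ on $\mathcal I$. The error term is $\tilde O(n^{1/3+1/9})=\tilde O(n^{4/9})$. For the remaining term, write
$$n\Big(\frac{W_m}m-\frac{W_{m'}}{m'}\Big)=\frac n{m'}(W_m-W_{m'})+nW_m\Big(\frac1m-\frac1{m'}\Big).$$
The first summand has mean zero, since $\bar M$ is independent of $(U_i)_{m_0<i\le n/2}$. On $E_n$, the second is $\tilde O(nN^{-3/2}|m-m'|)=\tilde O(n^{4/9})$.

Thus $\mathbb E\,\widehat C(M+D)=C(m')+\tilde O(n^{4/9})$. Finally, (5), which relies only on Lemma 5.1, gives $C(m')\le C(m^\star)+O(D^2/N)+\tilde O(n^{1/3})$. $\square$

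**Proof of Lemma 5.6.** Put $M'=M+\Delta$ and $J=(u_-,u_+)$, where $u_\pm=U_{k_M\pm a:M}$.

**Step 1: Condition on everything outside the window.** Let $\mathcal G$ be generated by the reserve, $M$, $J$, the set of indices $i\le M'$ with $U_i\in J$, and the values of all other $U_i$ with $i\le M'$. Call the points in $J$ *hidden*. Let $F\in\mathcal G$ be the event that
$$M,M'\in\mathcal I,\qquad U_{j_0:m_0}<u_-,\qquad \frac\alpha2\le u_-\le\frac{1+\alpha}2,\qquad\frac aM\le|J|\le\frac{3a}M .$$
On $E_n$, (11) gives $|J|\sim2a/M$, and $J$ lies within $\tilde O(N^{-1/2})$ of $\alpha$. Together with (12) and Lemma 5.3, this shows $E_n\subset F$.

The time $M$ depends only on the reserve, $U_{j_0-w:m_0}$ and $U_{j_0:m_0}$. So on $F$, moving the hidden points within $J$ changes none of the data generating $\mathcal G$. Given the reserve, $(U_i)_{i\le n/2}$ has constant density. Hence on $F$, conditionally on $\mathcal G$, the hidden points are i.i.d. uniform on $J$.

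Exactly $2a-1$ hidden points have index at most $M$, and $V_M$ is their median. Thus $V_M=u_-+|J|\Theta$, where $\Theta$ is conditionally $\mathrm{Beta}(a,a)$. This law is symmetric about $1/2$ and has density $O(\sqrt a)$. In particular, $\mathbb E[\,|\Theta-\frac12|\mid\mathcal G]\ge c/\sqrt a$ on $F$.

**Step 2: Analyze an ideal decision.** Let $\sigma=\operatorname{sign}(\Theta-\frac12)$. Let $\tilde m=M$ if $\sigma=1$, and $\tilde m=M'$ otherwise. Almost surely,
$$\widehat C(\tilde m)=\frac{\widehat C(M)+\widehat C(M')}2+\frac\sigma2\big(\widehat C(M)-\widehat C(M')\big).$$
On $E_n$, (13) gives
$$\widehat C(M)-\widehat C(M')=-\beta\Delta-\gamma n(V_M-V_{M'})+\tilde O(n^{1/3}). \tag{16}$$
On $F$, Step 1 gives $\mathbb E[\sigma\mid\mathcal G]=0$ and $\mathbb E[\sigma V_M\mid\mathcal G]\ge c|J|/\sqrt a$.

The event $\{V_{M'}\in J\}$ is determined by counts, so it belongs to $\mathcal G$. Off this event, $V_{M'}$ is $\mathcal G$-measurable. On it, $V_{M'}$ is an order statistic, of $\mathcal G$-measurable rank, of at least $2a-1$ uniform points in $J$. Its conditional variance is then at most $|J|^2/a$. By Cauchy–Schwarz, on $F$,
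$$\mathbb E[\sigma(V_M-V_{M'})\mid\mathcal G]\ge\frac{|J|}{\sqrt a}\big(c-\mathbf 1[V_{M'}\in J]\big). \tag{17}$$

**Step 3: Show that the threshold leaves the window.** Condition now on the reserve and the first $M$ examples. The number $B$ of the $\Delta$ new points below $u_-$ is $\mathrm{Bin}(\Delta,u_-)$.

On $E_n$, at most $a$ new points fall in $J$, by (9) and $\Delta=o(N)$. So on $E_n$, the event $V_{M'}\in J$ forces
$$0<k_{M'}-(k_M-a+B)\le3a .$$
When $u_-\in[\alpha/2,(1+\alpha)/2]$, each value of $B$ has probability $O(\Delta^{-1/2})$. Hence $\Pr(V_{M'}\in J)=O(a/\sqrt\Delta)=o(1)$.

Since $|J|\asymp a/N$ on $F$, taking expectations in (16) and (17) yields
$$\mathbb E\,\widehat C(\tilde m)\le\tfrac12\mathbb E\,\widehat C(M)+\tfrac12\mathbb E\,\widehat C(M')-c\,n\sqrt a/N+\tilde O(n^{1/3}).$$

**Step 4: Compare with the actual decision.** On $E_n$ we have $G'=\gamma+\tilde O(N^{-1/2})$ on $J$. By (10),
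$$2\widehat G(V_M)-\widehat G(u_-)-\widehat G(u_+)=\gamma|J|(2\Theta-1)+\tilde O\big(|J|N^{-1/2}+\sqrt{|J|/n}\big).$$
Thus, on $E_n$, $\hat m_2\ne\tilde m$ requires $|\Theta-\frac12|=\tilde O\big(N^{-1/2}+\sqrt{N/(an)}\big)$. By the density bound of Step 1, this has probability
$$\tilde O\big(\sqrt{a/N}+\sqrt{N/n}\big)=\tilde O(n^{-1/6}).$$
By (15) and (16), on $E_n$,
$$|\widehat C(M)-\widehat C(M')|=\tilde O(\Delta+n\sqrt\Delta/N)=\tilde O(n^{13/21}).$$
Replacing $\tilde m$ by $\hat m_2$ therefore changes the expected cost by $\tilde O(n^{13/21-1/6})=\tilde O(n^{19/42})$. This is $o(n\sqrt a/N)$, because $19/42<10/21$. $\square$

**Proof of Proposition 4.4.** Let $\beta_m\in[0,1]$ be the fraction of labels excluded by $T_m$, averaged over all $n$ covariates. By its definition, the earlier rule can stop at $m<n$ only if $t_m>0$ and
$$(n-m-1)\frac{2(r_m-r_{m+1})}{t_m+t_{m+1}}\le\beta_m .$$
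For $m\le AN$, this implies $n(r_m-r_{m+1})\le(1+o(1))\alpha\beta_m$. Since $r_m-r_{m+1}$ is positive and asymptotic to $r_m/(2m)$, it follows that $m\ge cN$.

With probability tending to one, $\beta_m=\beta+o(1)$ uniformly over $m\ge cN$. This follows from (11) and from (10) applied to the whole pool. So, with probability tending to one, either $\hat m>AN$ or $\hat m\ge(1-o(1))\,x_{1/(\alpha\beta)}$.

Since $\lambda\le1/\alpha<1/(\alpha\beta)$, (1) gives $x_{1/(\alpha\beta)}\ge x_\lambda+cN$. Lemma 5.1(i), Lemma 5.1(ii) and (2) complete the proof. $\square$

**Remark A.1.** The realized cost of Ilyas et al. uses the pool average $\beta_m$ in place of $G(V_m)$. Let $G_n$ be the whole-pool analogue of $\widehat G$. For our rules on $\mathcal P_\Lambda$, (10) applied to $G_n$ gives, with probability $1-O(n^{-4})$,
$$(n-\hat m)(G_n-G)(V_{\hat m})=n(G_n-G)(\alpha)+\tilde O(n^{1/3}).$$
The first term on the right has mean zero. So our upper bounds on $\widehat R$ also hold for that cost.

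## B. Proofs for Section 6

**A family of instances.** Let $X$ be uniform on $[0,1/4]$, and let $s=1-z$, where
$$z(x,1)=x,\quad z(x,2)=\tfrac12-x,\quad z(x,3)=\tfrac12+x,\quad z(x,4)=1-x .$$
Call a positive, continuous, nondecreasing function $p$ on $[0,1]$ *balanced* if $\sum_yp(z(x,y))=4$ for all $x$. Such a $p$ defines a distribution through $\Pr(Y=y\mid X=x)=p(z(x,y))/4$.

Under this distribution, $z(X,\tilde Y)$ is uniform and $z(X,Y)$ has density $p$. So Assumption 3.2 holds, with $L(b)=\int_0^bp$ and $G'=1/(p\circ G)$. If $p$ is bounded below by a positive constant and is $O(1)$-Lipschitz, the distribution lies in $\mathcal P_\Lambda$. The law of $X$ does not depend on $p$.

Let $\kappa=4\alpha(1-\alpha)$. Let $p_0$ be affine on each half of $[0,1]$, with
$$p_0(\tfrac14)=2\alpha,\qquad p_0(\tfrac12)=\kappa,\qquad p_0(\tfrac34)=2(1-\alpha).$$
Since $\alpha<1/2$, both slopes are positive, and $p_0(0)=4\alpha^2>0$. The function $p_0$ is balanced and has $\beta=1/2$, $\gamma=1/\kappa$ and $\lambda=\lambda_0:=2/\kappa$. Put $h=N^{-1/3}$.

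**A two-point bound.** Suppose that, for some $\bar x=O(N)$, one instance has $C(m)-C(m^\star)\ge\zeta$ for all $m\le\bar x$, and another has the same bound for all $m>\bar x$. Let $\mathrm{kl}$ be their Kullback–Leibler divergence per labeled example.

The event $\{\hat m\le\bar x\}$ depends only on the covariates and the first $\lfloor\bar x\rfloor$ labels. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. So on one of the two instances,
$$R\ge\tfrac14\,\zeta\,e^{-O(N\cdot\mathrm{kl})}. \tag{18}$$

**Proof of Theorem 6.1(a).** Define $g(z(x,y))=(1-x/h)_+$ for $y=2,3$, and $g(z(x,y))=-(1-x/h)_+$ for $y=1,4$. For small $c$, the function $p_1=p_0+chg$ is balanced and defines a member of $\mathcal P_\Lambda$. It has $\beta=1/2$ and $\lambda=\lambda_1:=2/(\kappa+ch)$. Bounding KL by $\chi^2$ gives $\mathrm{kl}=O(h^3)=O(1/N)$.

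By (1), $x_{\lambda_0}-x_{\lambda_1}\asymp Nh$. Let $\bar x$ be the midpoint of these two points. For each instance, Lemmas 5.1(iii) and 5.2 give $C(m^\star)\le C_\circ+\tilde O(n^{1/5})$. Lemma 5.1(i) and (iii) then allow
$$\zeta=cNh^2-\tilde O(n^{1/5})\ge c\,n^{2/9}.$$
Apply (18). $\square$

**Proof of Theorem 6.1(b).** Let $\alpha_\pm=\alpha\pm A'r(N)$ for a constant $A'$. Let $p_\pm$ equal $2\alpha_\pm$ on $[0,\frac12-\frac1n]$ and $2(1-\alpha_\pm)$ on $[\frac12+\frac1n,1]$, and be affine in between. These functions are balanced, since $p_\pm(b)+p_\pm(1-b)=2$.

Both instances have $\gamma\ge1/2$ and $\beta\to1/2$. Their values of $\lambda$ tend to $1/\alpha$ and $1/(1-\alpha)$, which are distinct.

Choose $A'$ so large that $|\mu_m-\alpha|\le A'r(N)/2$ on $\mathcal I$. The curve $G$ is affine within distance $A'r(N)-O(1/n)$ of $\alpha$, so $e(\mu_m)=0$. Since $e$ is $O(1)$-Lipschitz,
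$$n\,\mathbb Ee(V_m)=O(n\,\mathbb E|V_m-\mu_m|)=O(nN^{-1/2})=o(N).$$
By (1), (2), (7) and Lemma 5.1(i), the two-point bound applies with $\zeta=cN$ and $\bar x$ midway between the two values of $x_\lambda$. Finally, $N\cdot\mathrm{kl}=O(Nr(N)^2)=O(\log\log n)$. Apply (18). $\square$

**Proof of Theorem 6.1(c).**

**Step 1: Choose a prior.** Let
$$g(b)=p_0(b)\big(\mathbf 1[b\le\tfrac12]-\alpha\big)\min\big\{1,\ \operatorname{dist}(b,\{0,\tfrac12,1\})/h\big\}.$$
This function is $O(1/h)$-Lipschitz. At $b=z(x,y)$ the last factor equals $\min\{1,x/h\}$ for every $y$, which gives $\sum_yg(z(x,y))=0$.

For small $c$ and $|\theta|\le ch$, the function $p_\theta=p_0+\theta g$ is therefore balanced and defines a member of $\mathcal P_\Lambda$. Its parameters are $\beta_\theta=\frac12+O(h)$ and $\gamma_\theta=1/\kappa+O(h)$. By (1), the fixed size $m^\circ=\lceil x_{\lambda_0}\rceil$ satisfies
$$|m^\circ-x_{\lambda_\theta}|=O(Nh)=\tilde O(n^{4/9}).$$

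Draw $\theta$ from the density $\pi(\theta)\propto\exp(-|\theta|\log^2n/h)$ on $[-ch,ch]$. Below, $\mathbb E$ includes this draw, and we omit $\theta$ from $\beta$, $\gamma$, $\Psi$ and $W_m$. Since $C(m^\circ)\ge C(m^\star)$ for every $\theta$, it suffices to prove
$$\mathbb E[\widehat C(\hat m)-\widehat C(m^\circ)]\ge-\tilde O(n^{10/21}).$$

**Step 2: Bound the gain from the remainder.** We claim that on $E_n$, for all $\sqrt n\le m\le n/2$,
$$\widehat C(m)-\widehat C(m^\circ)\ge\frac\beta2\Psi(m)+\gamma n\Big(\frac{W_m}m-\frac{W_{m^\circ}}{m^\circ}\Big)-\tilde O(n^{10/21}).$$
Note first that $\Psi(m^\circ)=O(Nh^2)=\tilde O(n^{2/9})$. Off $\mathcal I$, the errors in (3) at $m$ and $m^\circ$ are $o(\Psi(m))$ by (2), which gives the claim. On $\mathcal I$, use (4), (2), the bound $|m-m^\circ|^{1/4}\le|m-x_{\lambda_\theta}|^{1/4}+\tilde O(n^{1/9})$, and
$$\sup_{d\ge0}\Big[\tilde O(n^{1/3})\,d^{1/4}-c\,d^2/N\Big]=\tilde O\big(n^{8/21}N^{1/7}\big)=\tilde O(n^{10/21}).$$

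Let $\xi(m)=n(1/m-1/m^\circ)$. The rule is online and never labels the reserve, so Wald's identity gives $\mathbb E_\theta W_{\hat m}=0$. Hence
$$\mathbb E[\widehat C(\hat m)-\widehat C(m^\circ)]\ge\mathbb E\Big[\frac\beta2\Psi(\hat m)+\gamma W_{\hat m}\,\xi(\hat m)\Big]-\tilde O(n^{10/21}). \tag{19}$$

**Step 3: Bound the gain from the linear term.** Let $z_i=z(X_i,Y_i)$. The likelihood score of the first $m$ examples is the martingale $\ell_m=\sum_{i\le m}g(z_i)/p_\theta(z_i)$. Differentiating the likelihood and applying optional stopping gives
$$\partial_\theta\,\mathbb E_\theta\,\xi(\hat m)=\mathbb E_\theta[\xi(\hat m)\ell_{\hat m}].$$
Integrate this identity by parts against $\pi$. We have $|\pi'|\le\pi\log^2n/h$, and the boundary terms are at most $n^{O(1)}e^{-c\log^2n}$. Therefore
$$|\mathbb E[\xi(\hat m)\ell_{\hat m}]|\le\tilde O(1/h)\,\mathbb E|\xi(\hat m)|+o(1).$$

Given $\theta$, the increments of $\gamma W_m-\ell_m/\kappa$ are
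$$\gamma_\theta\big(\mathbf 1[z_i\le\beta_\theta]-\alpha\big)-\frac{g(z_i)}{\kappa\,p_\theta(z_i)} .$$
They are i.i.d., bounded and centered. They are $O(h)$ unless $z_i$ lies within $O(h)$ of $\{0,\frac12,1\}$, so their variance is $O(h)$. By Bernstein's inequality, with probability at least $1-n^{-4}$,
$$|\gamma W_m-\ell_m/\kappa|=\tilde O(\sqrt{mh})\qquad\text{for all }\sqrt n\le m\le n.$$
Combining the two estimates gives
$$\mathbb E[\gamma W_{\hat m}\xi(\hat m)]\ge-\mathbb E\,\omega(\hat m)-o(1),\qquad\omega(m):=|\xi(m)|\cdot\tilde O(\sqrt{mh}+1/h).$$

**Step 4: Absorb the error.** We compare $\omega$ with $\Psi$ using (2).

- For $m\in\mathcal I$, we have $\omega(m)=\tilde O(N^{-1/6}|m-m^\circ|)\le\frac\beta2\Psi(m)+\tilde O(N^{2/3})$.
- For $\sqrt n\le m<N/A$, we have $\omega(m)=nm^{-1/2}\,\tilde O\big(\sqrt h+1/(h\sqrt m)\big)$. This is $o(\Psi(m))$, because $1/(h\sqrt m)=\tilde O(n^{2/9-1/4})$.
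- For $m>AN$, we have $\omega(m)=\tilde O(\sqrt{Nmh})=o(\Psi(m))$.

In every case $\omega(m)\le\frac\beta2\Psi(m)+\tilde O(n^{4/9})$. Substituting into (19) completes the proof. $\square$

## C. Limitations and Future Work

Our results are asymptotic. We have not optimized the logarithmic factors or tested the rules empirically, and the saving of $\phi_2$ may require very large $n$ to appear. The lower bounds concern the predictor of Section 3.1, with $\alpha<1/2$ and $K=4$. Theorem 6.1(c) does not cover rules that inspect the covariates of examples they are about to label, and the best realized regret of such rules remains open.
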